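# Steps versus Accuracy: A Sharp Law for Reverse Markov Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reverse Markov learning (RML) chains $T$ generators, each trained with the energy score. Under perfect training it is exact for every $T$ and every forward process, which leaves open what additional steps can achieve. We answer this question in the worst case. Suppose that every energy loss is within a factor $1+\delta$ of its minimum, and let $H$ be the metric entropy of the data space at the desired resolution. For every forward process, such generators can misplace a fraction $1-T\log(40H^3/\delta)/H$ of the target's mass. A simple forward process matches this threshold. On the unit ball of $\mathbb R^d$ at resolution $\varepsilon$, the resulting law is $T\log(1/\delta)\approx d\log(1/\varepsilon)$, including the leading constant. Gaussian diffusion obeys the same law up to a constant factor, with the intrinsic dimension in place of $d$ and with no smoothness assumption on the target or the generators. It follows that the sample size of RML is $\exp\{\Theta(H/T)\}$ up to polynomial factors. In contrast, re-noising with independent noise can fail at exponentially small loss, even with polynomially many steps.

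## 1 Introduction

Generative models trained with a scoring rule need neither a likelihood nor an adversary. Engression (Shen and Meinshausen, 2025) fits a generator $g(U,\omega)$, with input $U$ and noise $\omega$, to a response $V$ by minimizing the energy loss
$$
L(g)=\mathbb E\Big[\|V-g(U,\omega)\|-\tfrac12\|g(U,\omega)-g(U,\omega')\|\Big],\tag{1}
$$
where $\omega'$ is an independent copy of $\omega$. Reverse Markov learning (Shen, Meinshausen and Zhang, 2025) uses $T$ such generators to undo an arbitrary forward process. Distributional diffusion models (De Bortoli et al., 2025) follow the same principle for Gaussian noise. Both methods are exact for any $T$ when the losses are minimized exactly, and both improve in practice as $T$ grows.

Existing theory does not explain this improvement in general. The error bounds of Shen et al. (2025) assume Lipschitz generators that are accurate in Wasserstein distance. Training controls only the energy distance, which bounds the Wasserstein distance with an exponent of order $1/d$ (Modeste and Dombry, 2024). Huang, Xu and Zhu (2026) point out this gap. They bound the final error in energy distance instead, under smoothness and stability conditions, at a rate set by the hardest step and the ambient dimension.

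This paper asks how small the relative excess loss $\delta$ must be for the generated distribution to be right. For the best forward process, the answer is
$$
T\log(1/\delta)\approx H,
$$
where $H$ is the metric entropy of the data space. Thus $T$ steps replace the accuracy $e^{-H}$ required by one step with its $T$-th root.

- **No forward process does better.** The lower bound allows any noise, any change of dimension, any kernel score, and forward processes learned from the training sample. At polynomial accuracy, order $d/\log d$ steps are necessary.
- **Gaussian diffusion is optimal up to a constant factor.** The proof rests on a dimension-free inequality between energy distance and smoothed total variation. It gives a Wasserstein guarantee from the training loss alone.
- **Steps reduce the sample size exponentially.** Even for a class of two candidate models, empirical loss minimization needs $e^{\Omega(H/T)}$ samples, up to polynomial factors. For diffusion we prove a matching upper bound.

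For one step, the weakness of sample-based objectives is known from work on adversarial networks (Arora et al., 2017; Arora, Risteski and Zhang, 2017). The closest multi-step results concern queries to Gaussian scores (Xun and Price, 2026; Chen et al., 2026b; Wang and Zhang, 2026). We borrow from Xun and Price the use of a random code of unknown size. Those papers fix the Gaussian forward process and allow arbitrary samplers, and at suitable polynomial accuracy the answer there is about $\sqrt d$ queries. We allow arbitrary forward processes and all accuracies, for samplers that run a reverse chain.

Section 2 sets up the problem, and Section 3 states the law. Section 4 treats diffusion, Section 5 derives sample sizes, and Section 6 compares two Gaussian schemes. Section 7 lists what remains open. All proofs are in the Appendix.

## 2 Preliminaries and Motivations

### 2.1 Energy Distance and Sampling Error

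The target $p$ is an arbitrary distribution on a compact subset $\mathcal X$ of the unit ball of $\mathbb R^d$. We omit covariates. Let $H(\varepsilon)$ be the logarithm of the largest number of points of $\mathcal X$ with pairwise distances greater than $\varepsilon$. For the whole ball and $\varepsilon\le1$,
$$d\log(1/\varepsilon)\le H(\varepsilon)\le d\log(3/\varepsilon).$$

The energy distance is
$$D(\mu,\nu)=2\mathbb E\|X-Y\|-\mathbb E\|X-X'\|-\mathbb E\|Y-Y'\|,$$
with $X,X'\sim\mu$ and $Y,Y'\sim\nu$ independent. We measure sampling error by the mass that must be moved further than $\varepsilon$:
$$
\operatorname{err}_\varepsilon(p,q)=\inf\big\{\mathbb P(\|X-Y\|>\varepsilon):X\sim p,\ Y\sim q\big\}.
$$
Bounds on this quantity transfer to Wasserstein distances. Indeed $W_1\ge\varepsilon\operatorname{err}_\varepsilon$, and $W_2^2\le\varepsilon^2+4\operatorname{err}_\varepsilon$ when $q$ is also supported in the unit ball.

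Throughout, $\varepsilon,\eta,\delta\in(0,1]$, and $C$ denotes a universal constant that may change between occurrences.

### 2.2 From Forward Processes to Generation Schemes

At step $t$, a generator learns to produce $V_t$ from $U_t$. A known Markov kernel then prepares the next input.

**Definition 1.** A *$T$-step scheme at resolution $\varepsilon$* specifies, measurably in $x\in\mathcal X$, the law $F_t(x)$ of a pair $(U_t,V_t)$ for $t=1,\dots,T$ and the law $F_0(x)$ of a vector $U_0\in\mathbb R^d$. It also specifies Markov kernels $K_1,\dots,K_T$. We require that:

- (a) the law of $U_T$ does not depend on $x$;
- (b) applying $K_t$ to $(U_t,V_t)\sim F_t(x)$ gives the law of $U_{t-1}$ under $F_{t-1}(x)$;
- (c) $\|U_0-x\|\le\varepsilon$ almost surely under $F_0(x)$.

The inputs $U_t$ lie in standard Borel spaces. Each $V_t$ lies in a Borel subset $\mathcal V_t$ of a Euclidean space of any dimension and has first moment bounded in $x$.

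The scheme may depend on $\mathcal X$, but not on the unknown target. Drawing $x\sim p$ gives the training law of $(U_t,V_t)$, with conditionals $p_t(\cdot|u)$. A generator is any measurable $\mathcal V_t$-valued map $g_t(u,\omega)$ whose output has a finite first moment under the training law. We write $q_t(\cdot|u)$ for its conditional law and call it *exact* if $q_t=p_t$.

The sampler draws $U_T$ and applies $g_t$ followed by $K_t$ for $t=T,\dots,1$. Its output law is denoted by $q$.

**Example I: reverse Markov learning.** Take any forward process $X_0,\dots,X_T$ with a known law given $X_0$ and with $X_T$ independent of $X_0$. Set $U_t=X_t$ and $V_t=X_{t-1}$, and let $K_t$ return $V_t$. This covers the diffusion, interpolation and pooling processes of Shen et al. (2025). Their alternating sampler is also a scheme, with $T$ counting generator calls.

**Example II: diffusion.** Fix $0=s_T<\dots<s_1$. Let $U_t\sim\mathcal N(s_tx,s_tI)$ and $V_t=x$. With $h_t=s_{t-1}-s_t$ and fresh $Z\sim\mathcal N(0,I)$, the update is
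$$
U_{t-1}=U_t+h_tV_t+\sqrt{h_t}\,Z\quad(t\ge2),\qquad U_0=V_1.
$$
Up to scaling, this is the fully stochastic sampler of De Bortoli et al. (2025).

**Example III: independent re-noising.** Keep the training problems of Example II, but use $U_{t-1}=s_{t-1}V_t+\sqrt{s_{t-1}}\,Z$ for $t\ge2$. This is alternating generation for the "X process" of Shen et al. (2025), in the variant where each generator returns to time zero in one shot.

Let $L_t(g_t)$ be the loss (1) at step $t$. Its minimum is $L_t^*=\frac12\mathbb E\|V_t-V_t'\|$, where $V_t,V_t'$ are conditionally i.i.d. given $U_t$. Moreover,
$$
\Delta_t:=\mathbb E\,D\big(p_t(\cdot|U_t),q_t(\cdot|U_t)\big)=2\{L_t(g_t)-L_t^*\}.
$$

**Definition 2.** Generators are *$\delta$-optimal* if $L_t(g_t)\le(1+\delta)L_t^*$ for every $t$, that is, if $\Delta_t\le2\delta L_t^*$.

We use relative accuracy so that a scheme gains nothing by rescaling its variables.

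## 3 The Step–Accuracy Law

### 3.1 A Lower Bound for Every Forward Process

Take an exact generator and draw a list of $N$ independent noise values, once and for all. The *frozen* generator uses a uniformly chosen entry of this list at each call. At every input it produces an empirical measure $\mu_N$ of the true conditional $\mu$, and
$$
\mathbb E\,D(\mu,\mu_N)=N^{-1}\mathbb E\|V-V'\|,\qquad V,V'\sim\mu\text{ independent}.\tag{2}
$$
Its expected relative excess loss is therefore $1/N$.

If the generators were the only source of randomness, a frozen chain would have at most $N^T$ outputs. This count fails in general, because $U_T$ and the kernels $K_t$ can supply unlimited randomness. The next lemma shows that the extra randomness does not help. In it, steps with the same $F_t$ share one generator and one list.

**Lemma 1.** *Fix a $T$-step scheme at resolution $\varepsilon$, and suppose $H=H(2\varepsilon)\ge1$. There is a random target $p$, with exact generators, such that for every $N$ the output law $q^\flat$ of their frozen versions satisfies*
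$$
\mathbb E\operatorname{err}_\varepsilon(p,q^\flat)\ge1-\frac{T^2}{2N}-\frac TH\{1+\log(1+2NH)\}.
$$

The target is uniform on a random code, and each generator selects a codeword by a race of exponential clocks. A codeword with small posterior weight can win only if its clock is very early. Once the clocks are frozen, few codewords have an early clock. To escape this small set, the chain must switch to a codeword that already has substantial posterior weight. A renewal identity shows that, for any forward process, a step permits this only on a short range of logarithmic code sizes.

**Theorem 1.** *Suppose $H=H(2\varepsilon)\ge1$. For every $T$-step scheme at resolution $\varepsilon$ and every $\delta$, there are a target $p$ and $\delta$-optimal generators such that*
$$
\operatorname{err}_\varepsilon(p,q)\ge1-\frac{T\log(40H^3/\delta)}{H}.
$$
*Steps with the same $F_t$ receive the same generator.*

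The proof uses the loss only through (2) and $D\ge0$. It therefore applies when $\|v-v'\|$ is replaced by any integrable, symmetric, conditionally negative definite kernel that vanishes on the diagonal. This includes maximum mean discrepancies in feature spaces, even if the features depend on $p$.

Learning the forward process, for example through an encoder, changes little.

**Proposition 1.** *In the setting of Theorem 1, let the scheme be selected measurably from $m$ i.i.d. draws from $p$, where $1\le m\le e^H$. There are a target and a randomized choice of $\delta$-optimal generators for the selected scheme such that*
$$
\mathbb E\operatorname{err}_\varepsilon(p,q)\ge1-\frac{T\log(40H^3/\delta)+6T+3\log m}{H}.
$$

### 3.2 A Forward Process That Attains the Bound

Round $x$ to an $\varepsilon$-net and write the index of the net point with $T$ digits. Let the forward process delete one digit per step. This elementary scheme matches Theorem 1.

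**Theorem 2.** *Let $\delta_T$ be the supremum of those $\delta$ for which some $T$-step scheme at resolution $\varepsilon$ ensures $\operatorname{err}_\varepsilon(p,q)\le\eta$ for all targets and all $\delta$-optimal generators. If $H(2\varepsilon)\ge1$, then*
$$
(1-\eta)\frac{H(2\varepsilon)}T-\log\{40H(2\varepsilon)^3\}\ \le\ \log\frac1{\delta_T}\ \le\ \frac{H(\varepsilon)}T+2\log\frac T\eta.
$$

For the unit ball, let $\varepsilon,\eta\to0$ with $T\log\{H(\varepsilon)/\eta\}=o(H(\varepsilon))$. The two bounds then agree:
$$
T\log(1/\delta_T)=(1+o(1))\,d\log(1/\varepsilon).
$$
If instead $\varepsilon<1/2$ and $\eta<1$ are fixed and $\delta=d^{-a}$ for a fixed $a>2$, the least sufficient number of steps is of order $d/\log d$.

## 4 Relation to Diffusion Models

The digit scheme needs an explicit net of $\mathcal X$. Diffusion needs only a bound on its dimension.

**Assumption 1.** For some $k\ge1$, all $x\in\mathcal X$ and all $0<\ell\le R$, every subset of $\mathcal X\cap B(x,R)$ with pairwise distances greater than $\ell$ has at most $(3R/\ell)^k$ points.

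This always holds with $k=d$. It also holds with $k$ of the order of the doubling dimension of $\mathcal X$.

The main tool converts energy distance into total variation after adding Gaussian noise. Gerber et al. (2023) give comparisons between these distances for smooth densities and Gaussian mixtures in fixed dimension. We need one that is free of the dimension and imposes no regularity on the learned distribution. Write $\gamma=\mathcal N(0,I)$.

**Lemma 2.** *Let $\mu,\nu$ be distributions on $\mathbb R^d$ with finite first moments, and let $X,X'\sim\mu$ be independent. For every integer $r\ge1$,*
$$
\operatorname{TV}(\mu*\gamma,\nu*\gamma)\le\mathbb E\min\big\{1,\,2^{-r}e^{2\|X-X'\|^2}\big\}+5\cdot8^r\sqrt{D(\mu,\nu)}.
$$

The first term is controlled by posterior concentration. The next estimate is a variant of Proposition E.8 of Chen et al. (2026a). We prove it under Assumption 1.

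**Lemma 3.** *Under Assumption 1, let $X\sim p$ and $U|X\sim\mathcal N(sX,sI)$ with $s\ge0$. If $X'$ is a conditionally independent copy of $X$ given $U$, then*
$$
\mathbb E\exp\{(s+k)\|X-X'\|^2/32\}\le e^{15k}.
$$

For $T\ge2$, define the schedule
$$
\Lambda=\log\frac{400}{\varepsilon\eta^2},\qquad\beta=e^{2\Lambda/(T-1)}-1,\qquad s_t=k\{(1+\beta)^{T-t}-1\}.\tag{3}
$$

**Theorem 3.** *Under Assumption 1, consider Example II with schedule (3). Suppose that*
$$
\log(1/\delta)\ge C\{k\beta+(1+\beta)\log(2T/\eta)\}.\tag{4}
$$
*If the generators are $\delta$-optimal, or if $\Delta_t\le\delta e^{-\Lambda}/\sqrt k$ for every $t$, then $\operatorname{err}_\varepsilon(p,q)\le\eta$. For $T\ge\Lambda$, condition (4) can be replaced by*
$$
\log(1/\delta)\ge C\{k\Lambda/T+\log(2T/\eta)\}.\tag{5}
$$

Take $\mathcal X$ to be a $k$-dimensional unit ball, with $\varepsilon\le1/4$ and $\eta<1$ fixed. Then $k\Lambda\asymp H(2\varepsilon)$, so (5) matches Theorem 1 up to a constant factor and an additive logarithmic term. If $\varepsilon$ is also fixed, then $\beta=O(1/T)$ and (4) matches for all $T\ge2$.

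At $T\asymp k\Lambda$, polynomial accuracy suffices, as it does for score-based samplers with comparable step counts (Chen et al., 2026a). Theorem 3 gives the whole trade-off from there down to two steps.

## 5 Statistical Error Analysis

Let $\mathcal G$ be a finite class of tuples $(g_1,\dots,g_T)$. Given i.i.d. data $X^1,\dots,X^n\sim p$, draw $(U_t^i,V_t^i)\sim F_t(X^i)$. The RML estimator minimizes
$$
\frac1{nT}\sum_{i,t}\Big[\|V_t^i-g_t(U_t^i,\omega_{it})\|-\tfrac12\|g_t(U_t^i,\omega_{it})-g_t(U_t^i,\omega_{it}')\|\Big]
$$
over $\mathcal G$. Each candidate uses independent noise, and ties are broken at random. Let $\hat q$ be the output law of the selected tuple.

**Theorem 4.**

*(a) Under Assumption 1, use Example II with schedule (3) and $T\ge\Lambda$. Suppose all generators in $\mathcal G$ take values in the unit ball and one tuple is exact. Then $\operatorname{err}_\varepsilon(p,\hat q)\le\eta$ with probability at least $1-\zeta$, provided that*
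$$
n\ge\Big(\frac{kT}{\varepsilon\eta}\Big)^Ce^{Ck\Lambda/T}\log\frac{2|\mathcal G|}\zeta.
$$

*(b) Take any $T$-step scheme at resolution $\varepsilon$, and suppose $H=H(2\varepsilon)\ge1$. If*
$$
n\le\frac{e^{H/(16T)}}{11T\sqrt H},
$$
*there are a target and a class of two tuples, one of them exact, with $\mathbb E\operatorname{err}_\varepsilon(p,\hat q)>1/4$.*

On the unit ball at a fixed small resolution, one-step engression thus needs exponentially many samples in $d$, whereas order $d/\log d$ steps need polynomially many. The obstruction in (b) is the number $2nT$ of generator calls. It concerns the cost of evaluating the loss, even when data are plentiful.

**Enhanced energy distance.** Shen et al. (2025) suggest strengthening the energy distance by averaging conditional energy distances along a forward process. For two distributions $p,p'$ on $\mathcal X$, the version for Example II is
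$$
D_T(p,p')=\frac1T\sum_{t=1}^T\mathbb E_p\,D\big(p_t(\cdot|U_t),p_t'(\cdot|U_t)\big).
$$
Apply Theorem 3 with $T=\lceil k\Lambda\rceil$ to the exact generators of $p'$, whose output law is $p'$. This shows that $\operatorname{err}_\varepsilon(p,p')>\eta$ forces $D_T(p,p')\ge\{\varepsilon\eta/(2k)\}^C$. The enhanced distance therefore controls $W_2$ with an exponent that does not depend on the dimension.

## 6 Comparing Forward Schemes on the Hypercube

Examples II and III have identical training problems. Shen et al. (2025) favor independent noise because it gives smoother reverse conditionals in a one-dimensional mixture. For worst-case error propagation in high dimension, the ranking is reversed.

**Proposition 2.** *Let $p$ be uniform on $\{\pm d^{-1/2}\}^d$. For every $T$ and every schedule, there are generators with $\Delta_t\le8e^{-d/1100}$ for all $t$ such that the sampler of Example III has*
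$$
\operatorname{err}_{1/4}(p,q)\ge1-6Te^{-d/1100}.
$$

Fix $\eta$ and a sufficiently large constant $T$, and use schedule (3) with $k=d$ and $\varepsilon=1/4$. For large $d$, Theorem 3 shows that these same generators have error at most $\eta$ under the diffusion update. Under re-noising, their error tends to one.

## 7 Conclusion and Outlook

In the worst case, a step trained to relative accuracy $\delta$ can be relied on for about $\log(1/\delta)$ nats of the target, up to an additive $O(\log H)$. No forward process improves this rate, and Gaussian diffusion attains it up to a constant factor.

The results have limits. The hard targets are random codes, so structured data and restricted generator classes may need fewer steps. The lower bound covers the samplers of Definition 1, and makes no claim about those that query a network outside this chain structure. We do not analyze optimization, and the constants in Theorem 3 are large.

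Two questions remain open. Does diffusion attain the leading constant of Theorem 2? And does the worst-case error tend to one throughout the region below the threshold?

## Appendix A: Proofs

We use three standard coupling facts.

- **(F1)** If $S$ is closed and $S^\varepsilon$ is its closed $\varepsilon$-neighborhood, then $\operatorname{err}_\varepsilon(p,q)\ge q(S)-p(S^\varepsilon)$.
- **(F2)** $\operatorname{err}_\varepsilon(p,q)\le\operatorname{err}_\varepsilon(p,q')+\operatorname{TV}(q',q)$.
- **(F3)** For two Markov chains with the same initial law, the total variation distance between their final states is at most the sum of the expected total variation distances between their transitions. The expectations are taken under the first chain.

### Proof of Lemma 1

*Step 1: the target.* Let $\mathcal A\subset\mathcal X$ consist of $M=e^H$ points with pairwise distances greater than $2\varepsilon$. Draw $A_0,A_1,\dots$ i.i.d. uniformly from $\mathcal A$. Independently, draw $J\in\{1,\dots,M\}$ with probabilities proportional to $1/j$. Since $\sum_{j\le M}1/j\ge H$,
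$$
\mathbb P(J=j)\le\frac1{jH}.\tag{6}
$$
Call $(A_0,\dots,A_J)$ the code, and let $p$ be its empirical distribution.

*Step 2: the exact generators.* For $a\in\mathcal A$, let $f_t(\cdot|a)$ be the density of $U_t$ under $F_t(a)$, with respect to the sum of these $M$ laws. The posterior weight of index $i$ is
$$
\pi_i(u)=\frac{f_t(u|A_i)}{\sum_{l=0}^Jf_t(u|A_l)},
$$
where we suppress $t$ and use uniform weights if the denominator vanishes.

The noise $\omega$ consists of i.i.d. standard exponential clocks $E_0,\dots,E_M$ and one independent uniform variable. All of these can be produced from Gaussian noise. The generator selects
$$I=\operatorname*{argmin}_{i\le J}E_i/\pi_i(u),$$
as in the exponential functional representation of Li and El Gamal (2018). It then uses the uniform variable to draw $V_t$ from its conditional law given $U_t=u$ under $F_t(A_I)$.

The minimum of $E_i/\pi_i$ is standard exponential and independent of the minimizer. Hence, for $\theta\ge0$,
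$$
\mathbb P(I=i,\ E_i>\theta)=\pi_ie^{-\theta/\pi_i}.\tag{7}
$$
Taking $\theta=0$ shows that the generator is exact.

*Step 3: a run with fresh noise.* Fix $\theta>0$ and run these generators with independent noise. Let $I_t$ be the index selected at step $t$. Call the step *late* if the winning clock exceeds $\theta$.

Condition on the code. If $U_t$ has its training law, then $I_t$ is uniform and $(U_t,V_t)\sim F_t(A_{I_t})$ given $I_t$. By (b), $U_{t-1}$ given $I_t$ has its law under $F_{t-1}(A_{I_t})$. Starting from (a), induction gives three conclusions:

- every $U_t$ has its training law;
- for $1\le t<T$, the conditional law of $I_{t+1}$ given $U_t$ is $\pi(U_t)$;
- by (c), $\|U_0-A_{I_1}\|\le\varepsilon$.

Define the events $B_T=\{\text{step }T\text{ is late}\}$ and, for $t<T$,
$$B_t=\{I_t\ne I_{t+1}\text{ and step }t\text{ is late}\}.$$
We claim that, after averaging over the code,
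$$
\mathbb P(B_t)\le H^{-1}\log(1+1/\theta)\qquad\text{for every }t.\tag{8}
$$

At step $T$ the posterior is uniform. By (6) and (7),
$$
\mathbb P(B_T)\le\frac1H\sum_{j\ge1}\frac{e^{-\theta j}}j=\frac1H\log\frac1{1-e^{-\theta}}\le\frac1H\log(1+1/\theta).
$$

For $t<T$, the noise at step $t$ is independent of $(I_{t+1},U_t)$. Thus (7) gives
$$
\mathbb P(B_t)=\mathbb E\sum_{i=0}^J\pi_i(1-\pi_i)e^{-\theta/\pi_i}.
$$
The sum is a posterior average over the index that generated $U_t$. By exchangeability of the codewords, we may take that index to be $0$. So $\mathbb P(B_t)=\mathbb E[(1-\pi_0)e^{-\theta/\pi_0}]$, where the input $U$ is now drawn under $F_t(A_0)$.

Write $1/\pi_0=1+z_J$, where
$$
z_j=\sum_{i=1}^jR_i,\qquad R_i=\frac{f_t(U|A_i)}{f_t(U|A_0)}.
$$
Since $z/(1+z)\le1-e^{-z}$,
$$
(1-\pi_0)e^{-\theta/\pi_0}\le\frac{z_J}{1+z_J}e^{-\theta z_J}\le e^{-\theta z_J}-e^{-(1+\theta)z_J}.\tag{9}
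$$

Given $(A_0,U)$, the $R_i$ are i.i.d., nonnegative and independent of $J$. Let $\varphi(\lambda)=\mathbb E[e^{-\lambda R_1}|A_0,U]$. We have $\varphi(\theta)<1$, because $A_1=A_0$ with positive probability. By (6), the conditional expectation of the right side of (9) is at most
$$
\frac1H\sum_{j\ge1}\frac{\varphi(\theta)^j-\varphi(1+\theta)^j}j=\frac1H\log\frac{1-\varphi(1+\theta)}{1-\varphi(\theta)}\le\frac1H\log\frac{1+\theta}\theta.
$$
The equality is the logarithmic series, as used for harmonic renewal measures (Greenwood et al., 1982). The inequality holds because $1-\varphi$ is concave and vanishes at zero. This proves (8).

Suppose that no $B_t$ occurs. Let $t$ be the smallest index with $I_t\ne I_{t+1}$, or $t=T$ if there is none. Then $I_1=I_t$ and step $t$ is not late. Therefore the final index $I_1$ had a clock of at most $\theta$ at some step.

*Step 4: freezing.* Draw $T$ independent lists of $N$ noise values, independently of the code. Steps with the same $F_t$ all use one of their lists. Mark an index $i\le J$ if $E_i\le\theta$ in at least one of the $TN$ entries, and let $S=\{A_i:i\text{ is marked}\}$.

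Each index is marked with probability at most $TN\theta$. Two codewords coincide with probability $1/M$, and $J\le M$. Hence
$$
\mathbb E\,p(S)=\mathbb P(A_0\in S)\le2TN\theta.
$$

In a frozen run, the $T$ chosen list positions are distinct with probability at least $1-T^2/(2N)$. Conditional on this event, and averaged over the lists, the noise values used are i.i.d. Step 3 therefore applies and gives
$$
\mathbb E\,q^\flat(S^\varepsilon)\ge1-\frac{T^2}{2N}-\frac TH\log(1+1/\theta).
$$
The separation of $\mathcal A$ implies $p(S^{2\varepsilon})=p(S)$. Apply (F1) to $S^\varepsilon$ and choose $\theta=1/(2NH)$. ∎

### Proof of Theorem 1

We may assume that the claimed bound is positive, so that $H>T\log40>3T$. Apply Lemma 1 with $N=\lceil H^2/\delta\rceil$.

By (2), $\mathbb E[\Delta_t\mid\text{code}]=2L_t^*/N$. By Markov's inequality, the frozen generators fail to be $\delta$-optimal with probability at most $T/(N\delta)\le T/(2H)$. If $L_t^*=0$, then $\Delta_t=0$ almost surely, so this case causes no difficulty.

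Also $T^2/(2N)\le T/(2H)$ and $1+2NH\le5H^3/\delta$. Therefore
$$
\mathbb E\big[\operatorname{err}_\varepsilon(p,q^\flat)\,\mathbf 1\{\delta\text{-optimal}\}\big]\ge1-\frac TH\log\frac{5e^2H^3}\delta.
$$
Since $5e^2<40$, some realization of the code and the lists has the required properties. ∎

### Proof of Proposition 1

Add $m$ i.i.d. codewords $A_{-1},\dots,A_{-m}$, with their own clocks, to the code of Lemma 1. Given $J$, the $m$ training draws have distinct indices except with probability $\min(1,m^2/J)$. At this cost, exchangeability lets us take the sample to be $A_{-1},\dots,A_{-m}$. The scheme is then independent of $J$ and of $A_0,A_1,\dots$.

In Step 3, discard the event that some $I_t$ is negative. Given $J$, its probability is at most $\min(1,Tm/J)$. For $t<T$, the probability that $B_t$ occurs with $I_t,I_{t+1}\ge0$ is at most
$$\mathbb E[(\pi_1+\dots+\pi_J)e^{-\theta/\pi_0}],$$
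with the input drawn under $F_t(A_0)$. Since $\pi_1+\dots+\pi_J\le z_J/(1+z_J)$ and $1/\pi_0\ge z_J$, the right side of (9) still bounds the integrand. The bound for $B_T$ is unchanged. In Step 4 we now have $\mathbb E\,p(S)\le3TN\theta$.

By (6), $\mathbb E\min(1,b/J)\le(2+\log b)/H$ for integers $b\ge1$. The total additional cost is therefore at most
$$\frac{T/2+4+\log(Tm^3)}H\le\frac{6T+3\log m}H.$$
Conclude as in Theorem 1, using exact generators whenever the frozen ones are not $\delta$-optimal. ∎

### Proof of Theorem 2

The left inequality is a rearrangement of Theorem 1.

For the right inequality, take a maximal subset of $\mathcal X$ with pairwise distances greater than $\varepsilon$. It is an $\varepsilon$-net with at most $e^{H(\varepsilon)}$ points. Label these by distinct words of length $T$ over $b=\lceil e^{H(\varepsilon)/T}\rceil$ symbols.

Given $x$, let $U_t$ be the first $T-t$ symbols of the label of a nearest net point. Let $V_t$ be the next symbol, encoded in the set $\mathcal V_t$ of standard basis vectors of $\mathbb R^b$. The kernel $K_t$ appends this symbol. The kernel $K_1$ also decodes the word, sending unused words to an arbitrary net point.

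For distributions on $\mathcal V_t$, viewed as probability vectors, $D(\mu,\nu)=\sqrt2\|\mu-\nu\|^2$. Also $2L_t^*\le\sqrt2$. So $\delta$-optimality gives $\mathbb E\|p_t(\cdot|U_t)-q_t(\cdot|U_t)\|^2\le\delta$. By Cauchy–Schwarz, (F2) and (F3),
$$
\operatorname{err}_\varepsilon(p,q)\le\tfrac12T\sqrt{b\delta}\le T\sqrt{\delta e^{H(\varepsilon)/T}}.
$$
This equals $\eta$ when $\delta=(\eta/T)^2e^{-H(\varepsilon)/T}$. ∎

### Proof of Lemma 2

Put $\sigma=\mu-\nu$ and $\mathcal M(a)=\iint e^{-a\|x-y\|^2}d\sigma(x)\,d\sigma(y)$. The identity $\|z\|=(2\sqrt\pi)^{-1}\int_0^\infty(1-e^{-a\|z\|^2})a^{-3/2}da$ gives
$$
D(\mu,\nu)=\frac1{2\sqrt\pi}\int_0^\infty\mathcal M(a)\,a^{-3/2}\,da.\tag{10}
$$
Expanding $e^{2a\langle x,y\rangle}$ in its power series gives
$$
\mathcal M(a)=\sum_{j\ge0}\frac{(2a)^j}{j!}\Big\|\int x^{\otimes j}e^{-a\|x\|^2}d\sigma(x)\Big\|^2.\tag{11}
$$

Fix a Borel set $A$ and let
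$$\Phi(x)=\mathbb P(x+Z\in A)=\mathbb E\big[\mathbf 1_A(Z)e^{\langle x,Z\rangle-\|x\|^2/2}\big],\qquad Z\sim\gamma.$$
We must bound $\int\Phi\,d\sigma$. For $a\ge1/2$, Cauchy–Schwarz in $Z$ and a termwise comparison with (11) yield
$$
\Big(\int\Phi(x)e^{-a\|x\|^2}d\sigma(x)\Big)^2\le\iint e^{\langle x,y\rangle-a\|x\|^2-a\|y\|^2}d\sigma(x)\,d\sigma(y)\le\mathcal M(a).\tag{12}
$$

We now build a cutoff from these Gaussian weights. For $\lambda\in[1/(2r),1/r]$, put $z=e^{-\lambda\|x\|^2}$ and
$$
w_\lambda(x)=\sum_{i=r}^{2r}\binom{2r}iz^i(1-z)^{2r-i}=\sum_{j=r}^{2r}c_je^{-j\lambda\|x\|^2}.
$$
The coefficients do not depend on $\lambda$, and $\sum_j|c_j|\le4^r2^r=8^r$. We have $0\le w_\lambda\le1$. By Markov's inequality,
$$
1-w_\lambda(x)=\mathbb P\{\operatorname{Bin}(2r,1-z)>r\}\le2^{-r}(2-z)^{2r}\le2^{-r}e^{2\|x\|^2}.
$$

Split $\Phi=\Phi(1-w_\lambda)+\Phi w_\lambda$. The first part is nonnegative, so its integral against $\nu$ can be dropped. Applying (12) to the second part gives
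$$
\int\Phi\,d\sigma\le\int\min\{1,2^{-r}e^{2\|x\|^2}\}\,d\mu(x)+\sum_{j=r}^{2r}|c_j|\sqrt{\mathcal M(j\lambda)}.
$$

Average over $\lambda$ uniform on $[1/(2r),1/r]$. Each $j\lambda$ has a density bounded by $2$ and supported in $[1/2,2]$. By (10),
$$
\mathbb E\,\mathcal M(j\lambda)\le2\cdot2^{3/2}\cdot2\sqrt\pi\,D(\mu,\nu)\le25D(\mu,\nu).
$$
Jensen's inequality and the supremum over $A$ now give the lemma with $X'$ replaced by the origin. Both distances are translation invariant, so the origin may be replaced by any point. Averaging that point over $\mu$ completes the proof. ∎

### Proof of Lemma 3

If $s\le k$, the claim follows from $\|X-X'\|\le2$. If $s>k$, it suffices to bound $\mathbb E\exp(s\|X-X'\|^2/16)$.

Put $\ell=\sqrt{k/s}$. Take a maximal set $\{c_j\}\subset\mathcal X$ with pairwise distances greater than $\ell$, and partition $\mathcal X$ into Borel cells $Q_j\subset B(c_j,\ell)$. Write $a_j=p(Q_j)$ and $\rho_{jl}=\|c_j-c_l\|/\ell$, and ignore cells with $a_j=0$.

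Let $f_j$ be the density of $Y=U/\sqrt s$ given $X\in Q_j$. Since $\sum_ia_if_i\ge\sqrt{a_jf_ja_lf_l}$,
$$
\mathbb P(X\in Q_j,X'\in Q_l)=\int\frac{a_jf_j\,a_lf_l}{\sum_ia_if_i}\le\sqrt{a_ja_l}\int\sqrt{f_jf_l}.
$$
If $\rho_{jl}>2$, let $v$ be the unit vector from $c_j$ towards $c_l$. For $\lambda\ge0$, Cauchy–Schwarz gives
$$
\Big(\int\sqrt{f_jf_l}\Big)^2\le\mathbb E_{f_j}e^{\lambda\langle v,Y\rangle}\;\mathbb E_{f_l}e^{-\lambda\langle v,Y\rangle}\le e^{\lambda^2-\lambda\sqrt k(\rho_{jl}-2)}.
$$
Optimizing over $\lambda$ shows that $\int\sqrt{f_jf_l}\le\exp\{-k(\rho_{jl}-2)_+^2/8\}$. This bound is trivial for $\rho_{jl}\le2$.

On $Q_j\times Q_l$ we have $s\|X-X'\|^2\le k(\rho_{jl}+2)^2$. For every $\rho\ge0$,
$$\frac{(\rho+2)^2}{16}-\frac{(\rho-2)_+^2}8\le12-\rho.$$
Indeed, the left side is at most $1$ for $\rho\le2$ and equals $2-(\rho-6)^2/16$ otherwise.

Using $\sqrt{a_ja_l}\le(a_j+a_l)/2$ and then Assumption 1, we obtain
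$$
\mathbb E\,e^{s\|X-X'\|^2/16}\le\max_j\sum_le^{k(12-\rho_{jl})}\le\sum_{m\ge1}(3m\,e^{13-m})^k\le(3e^{13})^k\le e^{15k}.\qquad∎
$$

### Proof of Theorem 3

Set
$$
\alpha=\frac1{1+64\beta},\qquad r=\Big\lceil\frac{960k\beta+(1+64\beta)\log(4T/\eta)}{\log2}\Big\rceil.
$$
The schedule satisfies $h_t=\beta(s_t+k)\le ke^{2\Lambda}$ and $s_1+k=ke^{2\Lambda}$. Lemma 3 and Jensen's inequality give $2L_t^*\le22\sqrt{k/(s_t+k)}$.

For $\delta$-optimal generators it follows that $\sqrt{h_t}\,\Delta_t\le22\delta\sqrt{k\beta}$. Under the alternative hypothesis, $\sqrt{h_t}\,\Delta_t\le\delta$. In both cases, (4) with a large enough $C$ implies
$$
\sqrt{h_t}\,\Delta_t\le\frac{\eta^2}{400\,T^2\,64^r}\quad(t\ge2),\qquad\Delta_1\le22e^{-\Lambda}.\tag{13}
$$

*Steps $t\ge2$.* Given $U_t=u$, the next input is an invertible affine function of $\sqrt{h_t}\,V_t+Z$. Apply Lemma 2 to the true and learned laws of $\sqrt{h_t}\,V_t$, noting that this scaling multiplies $D$ by $\sqrt{h_t}$. Then average over the training law of $U_t$.

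Since $\min(1,y)\le y^\alpha$, the expected total variation distance between the two transitions is at most
$$
2^{-\alpha r}\,\mathbb E\,e^{2\alpha h_t\|X-X'\|^2}+5\cdot8^r\big(\sqrt{h_t}\,\Delta_t\big)^{1/2},
$$
with $X,X'$ as in Lemma 3 for $s=s_t$. Here $2\alpha h_t=64\alpha\beta\,(s_t+k)/32$ and $64\alpha\beta\le1$. By Lemma 3 and Jensen's inequality, the first term is at most
$$\exp\{\alpha(960k\beta-r\log2)\}\le\eta/(4T).$$
By (13), the second term is also at most $\eta/(4T)$.

Let $q'$ be the output law when $g_1$ receives an input with the training law of $U_1$. By (F3), $\operatorname{TV}(q,q')\le\eta/2$.

*The last step.* Write $D(x,\nu)$ for the energy distance between the point mass at $x$ and $\nu$. Translate $x$ to the origin and keep only the term $j=0$ in (11). This gives
$$\mathcal M(a)\ge(1-e^{-a\varepsilon^2})^2\,\nu\{y:\|y-x\|>\varepsilon\}^2.$$
Integrating as in (10) yields
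$$
D(x,\nu)\ge(2-\sqrt2)\,\varepsilon\,\nu\{y:\|y-x\|>\varepsilon\}^2.
$$
Under the training law, $\mathbb E\,D(X,q_1(\cdot|U_1))=2L_1^*+\Delta_1\le44e^{-\Lambda}$. Coupling $X$ with $g_1(U_1,\omega)$ and using Jensen's inequality,
$$
\operatorname{err}_\varepsilon(p,q')\le\sqrt{88e^{-\Lambda}/\varepsilon}\le\eta/2.
$$
Now (F2) proves the first claim.

If $T\ge\Lambda$, then $T\ge6$ and $2\Lambda/(T-1)\le2.4\Lambda/T$. By convexity, $\beta\le11\Lambda/T\le11$. So (5), with a larger constant, implies (4). ∎

### Proof of Theorem 4

(a) For each candidate, the objective is an average of $n$ i.i.d. variables in $[-1,2]$. By Hoeffding's inequality, with probability at least $1-\zeta$, all objectives lie within $3\{\log(2|\mathcal G|/\zeta)/(2n)\}^{1/2}$ of their means. Comparing the selected tuple with the exact one gives
$$
\sum_t\Delta_t\le9T\sqrt{\log(2|\mathcal G|/\zeta)/n}.
$$
Let $\delta$ satisfy (5) with equality. The assumed sample size makes the right side at most $\delta e^{-\Lambda}/\sqrt k$, so Theorem 3 applies.

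(b) Let $\mathcal G$ consist of the exact and frozen tuples of Lemma 1, with $N=12n^2T^2$. The frozen tuple is called $2nT$ times. The list positions used are distinct with probability at least $1-2n^2T^2/N$. Conditional on this event, and averaged over the lists, the two empirical objectives are exchangeable. Hence the frozen tuple is selected with probability at least $1/2-n^2T^2/N$.

By Lemma 1,
$$
\mathbb E\operatorname{err}_\varepsilon(p,\hat q)\ge\frac12-\frac{n^2T^2}N-\mathbb E\{1-\operatorname{err}_\varepsilon(p,q^\flat)\}\ge\frac38-\frac TH\log(108n^2T^2H).
$$
The assumption on $n$ makes the right side greater than $1/4$. Some realization of the code and the lists therefore has expected error greater than $1/4$. ∎

### Proof of Proposition 2

Let $\tau$ be the smallest index with $s_\tau\le d/16$, and put $N=\lceil e^{d/1100}\rceil$. Use exact generators for $t>\tau$.

*Step $\tau$.* Put $m_i=\tanh(u_i/\sqrt d)$. An exact generator returns $V$ with coordinates $d^{-1/2}\operatorname{sign}(m_i+\omega_i)$, where $\omega$ is uniform on $[-1,1]^d$. Freeze it to $N$ values $\omega^1,\dots,\omega^N$, and put $b_j=d^{-1/2}\operatorname{sign}(\omega^j)$. By (2), $\mathbb E\Delta_\tau\le2/N$.

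Under the training law, $\mathbb E|m_i|\le s_\tau/d+\sqrt{s_\tau/d}\le5/16$. Suppose entry $j$ is used. Averaged over the list, $\langle V,b_j\rangle$ is the mean of $d$ i.i.d. signs with expectation $1-\mathbb E|m_i|\ge11/16$. By Hoeffding's inequality, $V$ lies in
$$
G=\{x:\max_j\langle x,b_j\rangle\ge1/2\}
$$
except with probability $e^{-d/512}$.

*Steps $t<\tau$.* Let the generator return $b_1$ if $\max_j\langle u,b_j\rangle\ge s_t/4$, and let it be exact otherwise. Under the training law, $\langle U_t/s_t,b_j\rangle$ is centered and sub-Gaussian with variance proxy $1/d+1/s_t\le17/d$. Since $D\le4$ on the unit ball,
$$
\Delta_t\le4Ne^{-d/544}\le8e^{-d/1100}.
$$

*The output.* Suppose the previous output lies in $G$. After re-noising, the condition for returning $b_1\in G$ holds except with probability $e^{-s_t/32}\le e^{-d/512}$. Thus $\mathbb E\,q(G)\ge1-Te^{-d/512}$.

Hoeffding's inequality also gives $p(G^{1/4})\le Ne^{-d/32}$ for the $1/4$-neighborhood of $G$. By (F1),
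$$\mathbb E\{1-\operatorname{err}_{1/4}(p,q)\}\le3Te^{-d/1100}.$$
By Markov's inequality, the claimed bounds on $\Delta_\tau$ and on the error fail with probabilities at most $1/4$ and $1/2$, respectively. Some list satisfies both. ∎
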